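# Minimax Cold-Start Recommendation on Every Rating Pattern: A Decoupling Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract**—A recommender that serves new users and new items must rely on similarity information that explains tastes only approximately, and on noisy ratings that are spread very unevenly. We determine how accurate such a recommender can be. The pattern of observed ratings is an arbitrary bipartite graph whose vertices are drawn at random from the population. The rating matrix has low rank, and the eigenvectors of the similarity matrices may approximate its factors at any rate. We show that the minimax error *decouples* into a user term and an item term. Each is the error that would remain if the factors of the other side were known, and each is computed from the pattern by a linear program. A polynomial-time algorithm attains their sum, up to polylogarithmic factors in the error and in the constraints of the program. It needs no condition on the pattern, the condition number or the signal-to-noise ratio. It selects the number of eigenvectors from the data, and its guarantee holds for each cold-start user individually. One consequence is a new convergence exponent when user activity follows a steep power law.

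**Index Terms**—Recommender systems, cold-start problem, matrix completion, side information, minimax rates

## 1 Introduction

Collaborative filtering predicts missing ratings by fitting a low-rank matrix to the observed ones. For a user or an item with no ratings, the prediction has to come from side information, such as a similarity matrix built from profiles or content.

Barjasteh, Forsati, Ross, Esfahanian and Radha [1] proposed a decoupled method for this problem. They extract a well-observed sub-matrix, complete it, and extend it to all users and items through the leading eigenvectors of the similarity matrices. Their aim was to keep the error of one task from spreading to the other. In their analysis, the warm users and items are a uniform sample of the population.

Their approach leaves three matters open. The sub-matrix is selected by counting ratings, although the completion theorem invoked for it requires uniformly scattered entries. The ratings are taken to be noiseless. And there is no rule for the number of eigenvectors, which ought to depend on both the similarity information and the pattern. This leads to the question studied here: *given the similarity matrices and the actual pattern of ratings, what is the smallest achievable cold-start error, and can it be reached efficiently?*

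Let the rating matrix have rank $r$ and scale $\rho$, and let the noise level be $\sigma$. Let $\alpha(s)$ measure the part of the user factors missed by the first $s$ eigenvectors. Let $N_G(p,q)$ be the effective number of ratings in the pattern $G$ when no user may carry more than $1/p$ of the total weight and no item more than $1/q$. Up to polylogarithmic slack, we show that the minimax root mean squared error (RMSE) is

$$
\sqrt r\,(\Psi_{\rm users}+\Psi_{\rm items}),\qquad 
\Psi_{\rm users}=\min_{s:\;N_G(s,r)\ge rs}\ \max\Big\{\rho\,\alpha(s),\ \sigma\sqrt{s/N_G(s,r)}\Big\},
$$

with $\Psi_{\rm items}$ defined symmetrically.

The first term is a lower bound even if the item factors are revealed, and the second even if the user factors are revealed. Our algorithm knows neither and attains their sum. So error propagation can be avoided on every pattern, including disconnected patterns and those with no completable sub-matrix.

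**Outline.** Section 2 reviews earlier work and Section 3 fixes the model. Section 4 describes the algorithm. Section 5 proves the upper and lower bounds, Section 6 evaluates them on examples, and Section 7 concludes.

## 2 Related Research

**Completion with features.** Exact recovery from uniformly sampled entries and perfect features is studied in [2], [3], [4]. The closest recent result is by Yang and Ma [5], who allow noise and inexact features. They assume uniform sampling, a fixed feature dimension, a sample size quadratic in the rank and the condition number, and noise that is small relative to the least singular value. We need none of these assumptions, but our logarithmic factors are larger and we also measure inexactness row by row.

**Minimax rates for particular designs.** Suzuki et al. [6] obtain rates that add over the modes of a low-rank kernel model, for independent examples and a good initialization. Graham, Niu and Powell [7] treat nonparametric regression on complete dyadic data. Cai and Yuan [8] show that shared and independent sampling points give different rates for functional data. Xia [9] finds the minimax error for one new, partly observed column, under Bernoulli sampling and without side information. To our knowledge, no earlier result gives the cold-start error rate for an arbitrary pattern.

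**Fixed patterns.** Bhojanapalli and Jain [10] complete matrices observed on expanders. Chen, Xi and Yu [11] use network flows on arbitrary patterns for additive and rank-one matrices. Neither covers empty rows or columns. Weighting dependent examples by a linear program is an idea of Wang, Guo and Ramon [12]. Their effective sample size is a fractional matching number, which is $\min(p,q)$ for a complete $p\times q$ block. Ours depends on the dimension being estimated and can be as large as $pq$.

**Techniques.** Reducing the error scale by scale on fresh samples follows [13], [14]. Related multiscale methods with row-wise control, for uniform sampling, are developed and surveyed in [15]. Tracking row norms together with the spectral norm is due to Chen [4]. Our treatment of very active users resembles multi-task subspace estimation [16], and our selection rule is a form of Lepski's method [17].

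## 3 The Setting

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the spectral norm. The population consists of $n$ user types $a\in[n]$ and $m$ item types $b\in[m]$. Expectations over $a$ and $b$ are uniform.

**TABLE 1. Notation**

| Symbol | Meaning |
|---|---|
| $R$, $r$, $\rho$ | rating matrix, its rank, its scale |
| $x_s(a)$, $z_t(b)$ | spectral features of users and items |
| $\mu$, $h=\sqrt{\mu r}$ | coherence parameters |
| $\alpha,\beta$ | approximation profiles |
| $G=(I,J,\Omega)$ | rating pattern |
| $\pi_{ij},\pi_{i+},\pi_{+j}$ | weights on ratings and their marginals |

**Similarity information.** Let $A\in\mathbb R^{n\times n}$ and $B\in\mathbb R^{m\times m}$ be symmetric similarity matrices with ordered orthonormal eigenbases. Let $x_s(a)\in\mathbb R^s$ be $\sqrt n$ times the values at $a$ of the first $s$ eigenvectors of $A$, so that $\mathbb E\,x_sx_s^\top=I$. Define $z_t(b)$ from $B$ in the same way. We assume

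$$
|x_s(a)|^2\le\mu s,\qquad |z_t(b)|^2\le\mu t\qquad\text{for all }a,b,s,t. \tag{1}
$$

**Norms.** For a vector-valued function $f$ on $[n]$ or $[m]$, and a matrix $F\in\mathbb R^{n\times m}$, put

$$
\|f\|_h=\max\big\{\|\mathbb E ff^\top\|^{1/2},\ \max|f|/h\big\},
$$

$$
\|F\|_{hh}=\max\Big\{\frac{\|F\|}{\sqrt{nm}},\ \max_a\frac{(\mathbb E_bF(a,b)^2)^{1/2}}h,\ \max_b\frac{(\mathbb E_aF(a,b)^2)^{1/2}}h,\ \max_{a,b}\frac{|F(a,b)|}{h^2}\Big\}.
$$

The second norm controls the error for every user, every item and every entry. Directly from the definitions,

$$
F(a,b)=f(a)^\top Dg(b)\quad\Longrightarrow\quad\|F\|_{hh}\le\|f\|_h\|D\|\|g\|_h. \tag{2}
$$

We write $\mathrm{RMSE}=\|\widehat R-R\|_F/\sqrt{nm}$.

**Ratings.** The rating matrix has the singular value decomposition

$$
R(a,b)=u(a)^\top\Sigma v(b),\qquad \mathbb E uu^\top=\mathbb E vv^\top=I_r,\qquad 0\prec\Sigma\preceq\rho I.
$$

We make the usual incoherence assumption $|u|,|v|\le h$. As in [1], write $u=u^\parallel+u^\perp$, where $u^\parallel$ is the projection of $u$ onto the first $s$ eigenvectors of $A$. Set $\alpha_R(s)=\min\{1,\|u^\perp\|_h\}$, and define $\beta_R(t)$ from $v$ and $B$.

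A *profile* is a nonincreasing function $\alpha:\{0,\dots,n\}\to[0,1]$ with $\alpha(s)=1$ for $s<r$ and $\alpha(n)=0$. Item profiles $\beta$ are defined likewise. The class $\mathcal C(\alpha,\beta)$ consists of the matrices above with $\alpha_R\le\alpha$ and $\beta_R\le\beta$. Every such matrix lies in some class, so nothing is assumed about the quality of the similarity information.

**Observations.** The pattern is any fixed bipartite graph $G$ with users $I$, items $J$ and edges $\Omega$. Isolated vertices are discarded. Users and items receive independent uniform types $a_i$ and $b_j$. We observe these types and

$$
y_{ij}=R(a_i,b_j)+\sigma\xi_{ij},\qquad (i,j)\in\Omega,
$$

where the $\xi_{ij}$ are independent standard Gaussians. This is the sampling of warm users and items in [1], done with replacement. The task is to estimate all of $R$, including the cold-start rows and columns of types that were never drawn. The parameters $r,\mu,\rho,\sigma$ are known. The profiles are not.

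## 4 Matrix Factorization on an Arbitrary Pattern

### 4.1 Effective Sample Size and Error Propagation

Ratings given by one user share a feature vector, so the number of ratings can greatly overstate the information in a pattern.

Call a probability weight $\pi$ on $\Omega$ *$(p,q,N)$-spread* if

$$
\pi_{i+}\le1/p,\qquad\pi_{+j}\le1/q,\qquad\pi_{ij}\le1/N\qquad\text{for all }i,j.
$$

Let $N_G(p,q)$ be the largest such $N$, or $0$ if no weight meets the marginal constraints. It is found by a linear program. For a slack parameter $\lambda>0$, put $e_\lambda(G,0)=0$ and, for $s\ge1$,

$$
e_\lambda(G,s)=\begin{cases}\sigma\sqrt{s/N_G(\lambda s,\lambda r)}&\text{if }N_G(\lambda s,\lambda r)\ge\lambda^2rs,\\ \infty&\text{otherwise.}\end{cases}
$$

Writing $G^\top$ for the pattern with users and items exchanged, define

$$
\Psi_\lambda(G,\alpha)=\min_{0\le s\le n}\max\{\rho\alpha(s),e_\lambda(G,s)\},\qquad
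\Psi_\lambda(G)=\Psi_\lambda(G,\alpha)+\Psi_\lambda(G^\top,\beta).
$$

The two sides may need entirely different weights. For example, a few blockbuster items may reveal the user factors while a few very active users reveal the item factors. In that case no single weight is spread over many users and many items at once. We therefore estimate each side with its own weight, and separately produce a rough subspace that starts the process.

### 4.2 A Decoupled Algorithm

Fix $\delta\in(0,1/2)$, a large absolute constant $C_1$ and a small absolute constant $c$. Set

$$
\ell=\Big\lceil\log_2\frac{n+m+|\Omega|}{\delta}\Big\rceil,\qquad\gamma=C_1\ell^4,\qquad\Lambda=18\ell^2\gamma\mu=O(\mu\ell^6).
$$

Fix dimensions $s\le t$; if $s>t$, exchange the roles of users and items. Write $x=x_s$ and $z=z_t$, and identify $W\in\mathbb R^{s\times t}$ with the rating matrix $x(a)^\top Wz(b)$.

One *round* takes an estimate $W_0$, an error level $\tau$ and three weights $\pi^1,\pi^2,\pi^3$. It uses the residuals $d_{ij}=y_{ij}-x(a_i)^\top W_0z(b_j)$.

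**The extraction stage.** Call user $i$ *heavy* if $\pi^1_{i+}>1/(\gamma\mu s)$, and *light* otherwise. Light users are pooled through their features, while each heavy user gets a separate coordinate:

$$
f_i(a)=(x(a),\,0)\ \text{ for light }i,\qquad f_i(a)=\big(0,\ \mathbf e_i/\sqrt{\pi^1_{i+}}\big)\ \text{ for heavy }i.
$$

Form

$$
\Gamma=\sum_i\pi^1_{i+}f_i(a_i)x(a_i)^\top,\qquad M=\Gamma W_0+\sum_{ij}\pi^1_{ij}d_{ij}f_i(a_i)z(b_j)^\top. \tag{3}
$$

Let $\widehat V$ contain the right singular vectors of $M$ with singular value above $10^{-3}\tau$, keeping at most $r$. If there are none, the round returns $0$. Otherwise, find a matrix $Q$ satisfying the convex constraints

$$
\|Q-\widehat V\|\le2\cdot10^{-3},\qquad\max_b|Q^\top z(b)|\le3h. \tag{4}
$$

**The transduction stage.** Compute

$$
Y=W_0Q+\sum_{ij}\pi^2_{ij}d_{ij}\,x(a_i)z(b_j)^\top Q.
$$

Let $\widehat U$ be an orthonormal basis of its column space, and compute

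$$
Z=W_0^\top\widehat U+\sum_{ij}\pi^3_{ij}d_{ij}\,z(b_j)x(a_i)^\top\widehat U.
$$

The round returns $W_1=\widehat UZ^\top$.

**Algorithm 1. Decoupled Estimation on an Arbitrary Pattern**

1. Give every vertex of $G$ an independent uniform color in $[3\ell]$. To *restrict* a weight to a color, keep the edges with both ends of that color and renormalize.
2. Put $\tau_k=3\rho2^{-k}$ and $\widehat R_0=0$. For $k=1,\dots,\ell$:
   - Let $s_k$ be the largest $s\le n$ with $\sqrt{\ell\Lambda}\,e_\Lambda(G,s)\le c\tau_k$. Define $t_k$ from $G^\top$ in the same way.
   - Take weights $\pi^{\rm user}$ attaining $N_G(\Lambda s_k,\Lambda r)$ and $\pi^{\rm item}$ attaining $N_G(\Lambda r,\Lambda t_k)$.
   - Starting from $0$, run $k$ rounds in dimensions $(s_k,t_k)$ to obtain $\widehat R_k$. Round $w$ uses $\tau_{w-1}$ and the restrictions of $\pi^{\rm item},\pi^{\rm user},\pi^{\rm item}$ to colors $3w-2,\,3w-1,\,3w$. The roles of the two sides are exchanged if $s_k>t_k$.
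   - If $\min(s_k,t_k)<r$, or a step cannot be carried out, set $\widehat R_k=0$.
3. Return $\widehat R=\widehat R_{\hat k}$, where $\hat k$ is the largest index such that $\|\widehat R_k-\widehat R_{k-1}\|_{hh}\le6\tau_k$ for all $1\le k\le\hat k$.

In real arithmetic, this takes polynomially many linear programs, singular value decompositions and instances of (4). We will see that (4) holds with slack whenever the analysis needs it, so the ellipsoid method solves it in polynomial time.

## 5 Analysis of Recovery Error

**Theorem 5.1.** *Assume (1). For every pattern $G$, all profiles $\alpha,\beta$ and every $R\in\mathcal C(\alpha,\beta)$, Algorithm 1 satisfies, with probability at least $1-\delta$,*

$$
\|\widehat R-R\|_{hh}\le C\Big(\min_s\big[\rho\alpha(s)+\sqrt{\ell\Lambda}\,e_\Lambda(G,s)\big]+\min_t\big[\rho\beta(t)+\sqrt{\ell\Lambda}\,e_\Lambda(G^\top,t)\big]+\rho2^{-\ell}\Big).
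$$

*In particular, $\mathrm{RMSE}\le C'\sqrt r\,\big(\sqrt{\ell\Lambda}\,\Psi_\Lambda(G)+\rho2^{-\ell}\big)$. The constants $C,C'$ are absolute.*

**Theorem 5.2.** *Assume (1) with $\mu/2$ in place of $\mu$. For every pattern $G$, all profiles $\alpha,\beta$ and every estimator, there is $R\in\mathcal C(\alpha,\beta)$ for which, with probability at least $3/4$,*

$$
\mathrm{RMSE}\ge c'\sqrt r\,\Psi_{1/4}(G)\big/\sqrt{\log(n+m)},
$$

*where $c'>0$ is absolute.*

The two bounds evaluate the same functional at different slacks. For polynomial profiles, the next statement compares them on every pattern.

**Proposition 5.3.** *Let $\alpha(s)=\min\{1,(r/s)^\nu\}$ for $s<n$, with $\nu>0$. Define $\beta$ likewise, and suppose $n,m>4|\Omega|$. From every $G$ one can delete fewer than $\Lambda r$ users and fewer than $\Lambda r$ items so that the remaining pattern $G'$ satisfies*

$$
\Psi_\Lambda(G)\le(128\Lambda^2)^\nu\,\Psi_{1/4}(G').
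$$

Thus, for fixed $\mu$ and $\nu$, Algorithm 1 is within polylogarithmic factors of every estimator that is denied $\widetilde O(r)$ users and items. The examples in Section 6 need no deletion.

**Remark 5.4.** Following [1], write $R=R_*+R_L+R_R+R_E$, where

$$
R_*=u^{\parallel\top}\Sigma v^\parallel,\quad R_L=u^{\parallel\top}\Sigma v^\perp,\quad R_R=u^{\perp\top}\Sigma v^\parallel,\quad R_E=u^{\perp\top}\Sigma v^\perp.
$$

The bound in [1, Theorem 5.1] involves only $R_E$, and it cannot hold in that form. Take one constant eigenvector on each side, and let $R=u\mathbf 1^\top$ with a nonconstant sign vector $u$. Then $R_E=0$, but the estimate of [1] is a constant matrix. The two approximation errors must be added, as they are in Theorem 5.1.

### 5.1 Concentration on a Pattern

We use two inequalities from [18]. Let $X_k$ be independent random $d_1\times d_2$ matrices with $\|X_k\|\le L$. Suppose $\|\sum\mathbb EX_kX_k^\top\|$ and $\|\sum\mathbb EX_k^\top X_k\|$ are at most $S^2$. Bernstein's inequality states that

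$$
\Pr\Big(\Big\|\sum(X_k-\mathbb EX_k)\Big\|\ge y\Big)\le(d_1+d_2)\exp\Big(\frac{-y^2}{2S^2+4Ly/3}\Big).
$$

For fixed $X_k$ and independent standard Gaussians $\xi_k$, the corresponding tail of $\|\sum\xi_kX_k\|$ is at most $(d_1+d_2)e^{-y^2/2S^2}$.

All dimensions below, and the number of applications, are $2^{O(\ell)}$. We may therefore assume that every such deviation is $\lesssim\ell(S+L)$, or $\lesssim\sqrt\ell\,S$ in the Gaussian case, with total failure probability at most $\delta$. The lemmas are stated on this event. The constants in $\lesssim$ do not depend on $C_1$ or $c$.

The first lemma is Bernstein's inequality with $S^2=L=1/\gamma$. It holds equally for items.

**Lemma 5.5.** *Let $0\le w_i\le1/p$ and $\sum w_i\le1$. If $\mathbb Eff^\top\preceq I$, $\mathbb Egg^\top\preceq I$ and $|f|^2,|g|^2\le p/\gamma$, then*

$$
\Big\|\sum_iw_i\big(f(a_i)g(a_i)^\top-\mathbb Efg^\top\big)\Big\|\lesssim\ell/\sqrt\gamma .
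$$

The next lemma handles the dependence between ratings that share a vertex.

**Lemma 5.6.** *Let $\pi$ be a probability weight with $\pi_{ij}\le1/N$ and $\pi_{+j}\le1/q$, and let $\|F\|_{hh}\le1$. Let $f_i$ and $g$ be fixed functions with $|f_i|\le\phi$, $|g|\le\chi$ and $\mathbb Egg^\top\preceq I$, where $\phi,\chi\ge h$. Suppose that, for all $i$ and $j$,*

$$
\pi_{i+}|f_i|^2\le1,\qquad\sum_i\pi_{i+}\mathbb Ef_if_i^\top\preceq I,\qquad\sum_i\pi_{ij}\mathbb Ef_if_i^\top\preceq\frac I{\gamma h^2}.
$$

*If $q\ge\gamma\chi^2$ and $N\ge\gamma h^2\max(\phi^2,\chi^2)$, then*

$$
\Big\|\sum_{ij}\pi_{ij}F(a_i,b_j)f_i(a_i)g(b_j)^\top-\sum_i\pi_{i+}f_i(a_i)\,\mathbb E_b[F(a_i,b)g(b)]^\top\Big\|\lesssim\ell^2/\sqrt\gamma .
$$

*Proof.* Put $w_j(b)=\sum_i\pi_{ij}F(a_i,b)f_i(a_i)$. Let $\pi_{i\cdot}$ denote the vector $(\pi_{ij})_j$, so that $|\pi_{i\cdot}|^2\le\pi_{i+}/N$. We first bound three sums that are independent over users.

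(a) Cauchy–Schwarz gives $|\mathbb Ew_j(b)|\le\sqrt{\pi_{+j}/\gamma}$. For fixed $b$, the stacked vector $(w_j(b))_j$ therefore has mean of norm at most $\gamma^{-1/2}$. Its Bernstein parameters are $S=\phi h/\sqrt N$ and $L=h^2/\sqrt N$. Hence

$$
\max_b\Big(\sum_j|w_j(b)|^2\Big)^{1/2}\lesssim\ell/\sqrt\gamma .
$$

(b) A single $w_j(b)$ has $S=\phi h/\sqrt{qN}$ and $L=\phi h^2/N$. Together with the bound on its mean, this gives $\chi\max_{j,b}|w_j(b)|\lesssim\ell/\gamma$.

(c) Let $T$ be the matrix with columns $w_j(b)/\sqrt m$, indexed by $(j,b)$. Then

$$
T=\sum_if_i(a_i)\big(\pi_{i\cdot}\otimes F(a_i,\cdot)/\sqrt m\big)^\top .
$$

For a unit vector $y$, the spectral bound on $F$ and Cauchy–Schwarz give

$$
|y^\top\mathbb ET|^2\le\sum_j\mathbb E_a\Big(\sum_i\pi_{ij}y^\top f_i(a)\Big)^2\le\sum_j\pi_{+j}\sum_i\pi_{ij}\mathbb E(y^\top f_i)^2\le\frac1q .
$$

Each summand of $T$ has norm at most $h/\sqrt N$. The left second moments sum to at most $(h^2/N)I$. The right second moments sum to at most

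$$
\sum_{i:\,\pi_{i+}>0}\frac{\pi_{i\cdot}\pi_{i\cdot}^\top}{\pi_{i+}}\otimes\frac{F^\top F}{nm}\preceq\operatorname{diag}(\pi_{+j})\otimes I\preceq\frac Iq .
$$

Thus $\chi\|T\|\lesssim\ell\chi(q^{-1/2}+hN^{-1/2})\lesssim\ell/\sqrt\gamma$.

Now condition on the users. The matrices $X_j=w_j(b_j)g(b_j)^\top$ are independent, and the expression in the lemma is $\sum(X_j-\mathbb EX_j)$. We have

$$
\sum_j\mathbb EX_j^\top X_j=\mathbb E_b\Big[\sum_j|w_j(b)|^2g(b)g(b)^\top\Big],\qquad\sum_j\mathbb EX_jX_j^\top\preceq\chi^2TT^\top .
$$

By (a), (b) and (c), $S+L\lesssim\ell/\sqrt\gamma$. A last application of Bernstein's inequality proves the claim. ∎

For a matrix $Y$ with $s$ rows, write $\|Y\|_h$ for the norm of the function $Y^\top x$, and similarly on the item side with $z$. Then $\|Y\|\le\|Y\|_h$ and $\|YK\|_h\le\|Y\|_h\|K\|$. Let $P_A$ and $P_B$ project onto the first $s$ and $t$ eigenvectors.

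**Lemma 5.7.** *Let $s\ge r$, and let $\pi$ be $(\gamma\mu s,\gamma\mu r,N)$-spread with $N\ge\gamma^2\mu^2rs$. Let $F$ and $g$ be fixed, with $\|F\|_{hh},\|P_AF\|_{hh}\le\tau$ and $\|g\|_h\le3$. Then*

$$
E=\sum_{ij}\pi_{ij}\big(F(a_i,b_j)+\sigma\xi_{ij}\big)x(a_i)g(b_j)^\top-\mathbb E[Fxg^\top]
$$

*satisfies $\|E\|_h\lesssim\ell^2\tau/\sqrt\gamma+\sigma\sqrt{\ell\mu s/N}$.*

*Proof.* First take $\sigma=0$, and rescale so that $\tau=1$ and $\|g\|_h\le1$. Put $p=\gamma\mu s$ and $q=\gamma h^2$. The function $\bar g(a)=\mathbb E_b[F(a,b)g(b)]$ has $\|\bar g\|_h\le1$.

Apply Lemma 5.6 with $f_i=x$, $\phi^2=\mu s$ and $\chi=h$, and then Lemma 5.5 to $x$ and $\bar g$. This gives $\|E\|\lesssim\ell^2/\sqrt\gamma$.

For the rows, fix $a_0$ and put $\kappa(a)=x(a_0)^\top x(a)$. Both $|\kappa|$ and $\mathbb E\kappa^2$ are at most $\mu s$. The scalar $w_j(b)=\sum_i\pi_{ij}F(a_i,b)\kappa(a_i)$ has mean $\pi_{+j}(P_AF)(a_0,b)$. Bernstein's inequality over users gives

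$$
\Big(\sum_j\mathbb E_bw_j(b)^2\Big)^{1/2}\lesssim\frac h{\sqrt q}+\ell\Big(h\sqrt{\frac{\mu s}N}+\frac{\mu sh}{\sqrt{pN}}\Big)\lesssim\frac\ell{\sqrt\gamma},
$$

$$
\max_{j,b}|w_j(b)|\lesssim\frac{h^2}q+\ell\Big(h^2\sqrt{\frac{\mu s}{qN}}+\frac{\mu sh^2}N\Big)\lesssim\frac\ell{\sqrt\gamma}.
$$

By Bernstein's inequality over items, $\sum_jw_j(b_j)g(b_j)$ is within $O(h\ell^2/\sqrt\gamma)$ of $\sum_i\pi_{i+}\kappa(a_i)\bar g(a_i)$. The latter sum has $S=h/\sqrt\gamma$ and $L=h/\gamma$, so it is within $O(h\ell/\sqrt\gamma)$ of its mean. Hence $|E^\top x(a_0)|\lesssim h\ell^2/\sqrt\gamma$.

For the noise, condition on all types. Lemma 5.5 gives $\sum\pi_{i+}x(a_i)x(a_i)^\top\preceq2I$ and $\sum\pi_{+j}g(b_j)g(b_j)^\top\preceq2I$. The series $\sum\pi_{ij}\xi_{ij}x(a_i)g(b_j)^\top$ therefore has $S^2\le2\mu s/N$. Its product with $x(a_0)^\top$ has $S^2\le2h^2\mu s/N$. The Gaussian bound finishes the proof. ∎

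### 5.2 One Round Halves the Error

Fix $s\le t$ with $\alpha(s),\beta(t)\le1/2$. This forces $s\ge r$. Let $W=\mathbb E[Rxz^\top]$, which represents $R_*$.

The Gram matrices of $u^\parallel$ and $v^\parallel$ lie between $\frac34I$ and $I$, and $\|u^\parallel\|_h,\|v^\parallel\|_h\le3/2$. So $W$ has rank $r$, and orthonormal bases $U,V$ of its column and row spaces satisfy $\|U\|_h,\|V\|_h\le2$. By (2),

$$
\|W\|_{hh}\le3\rho,\qquad\|R_L\|_{hh}+\|R_R\|_{hh}+\|R_E\|_{hh}\le\Delta:=2\rho\big(\alpha(s)+\beta(t)\big). \tag{5}
$$

Let $W_0$ be fixed with $\|W-W_0\|_{hh}\le\tau$, and suppose $\Delta\le\tau$. Put $F=R-x^\top W_0z$. Then $F$, $P_AF$ and $FP_B$ each consist of $W-W_0$ plus some of the three terms in (5). All three have $hh$-norm at most $2\tau$.

**Lemma 5.8.** *Let $\pi^1$ be $(\gamma\mu r,\gamma\mu t,N)$-spread with $N\ge\gamma^2\mu^2rt$. Then all singular values of $\Gamma U$ lie in $[1/2,2]$, and*

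$$
\|M-\Gamma W\|\lesssim\ell^2\tau/\sqrt\gamma+\Delta+\sigma\sqrt{\ell\gamma\mu t/N}.
$$

*Proof.* Let $w\in[0,1]$ be the total weight of the light users. By Lemma 5.5, the light block of $\Gamma U$ is $wU+O(\ell/\sqrt\gamma)$, and the heavy block has Gram matrix $(1-w)I+O(\ell/\sqrt\gamma)$. Since $w^2+1-w\in[3/4,1]$, the first claim follows for large $C_1$.

Next apply Lemma 5.6 with $g=z$, $\chi^2=\mu t$ and $\phi^2=\gamma\mu s$. The first two displayed hypotheses hold by the definition of $f_i$. The third holds because

$$
\Big\|\sum_i\pi^1_{ij}\mathbb Ef_if_i^\top\Big\|\le\max\Big\{\frac1{\gamma\mu t},\frac{\gamma\mu s}N\Big\}\le\frac1{\gamma h^2}.
$$

This bound and the condition on $N$ use $r\le s\le t$.

We have $\mathbb E_b[F(a,b)z(b)]=(W-W_0)^\top x(a)+\bar g(a)$, where $\bar g(a)=\mathbb E_b[R_R(a,b)z(b)]$. Without noise, (3) therefore gives

$$
M-\Gamma W=\sum_i\pi^1_{i+}f_i(a_i)\bar g(a_i)^\top+O(\ell^2\tau/\sqrt\gamma).
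$$

Here $\|\bar g\|_h\le\Delta$ and $\mathbb E\,x\bar g^\top=0$. Apply Lemma 5.5 to the light block of the sum and to the Gram matrix of its heavy block. This shows that the sum has norm $\lesssim\Delta$.

Finally, Lemma 5.5 gives $\sum\pi^1_{i+}f_i(a_i)f_i(a_i)^\top\preceq2I$ and $\sum\pi^1_{+j}z(b_j)z(b_j)^\top\preceq2I$. The noise is thus $\sigma$ times a Gaussian series with $S^2\le2\gamma\mu t/N$. ∎

**Lemma 5.9.** *Let $\pi^1,\pi^2,\pi^3$ be supported on disjoint vertex sets. Suppose $\pi^1,\pi^3$ are $(\gamma\mu r,\gamma\mu t,N_2)$-spread and $\pi^2$ is $(\gamma\mu s,\gamma\mu r,N_1)$-spread, with $N_1\ge\gamma^2\mu^2rs$ and $N_2\ge\gamma^2\mu^2rt$. If*

$$
\Delta\le2c\tau,\qquad\sigma\sqrt{\ell\gamma\mu s/N_1}\le c\tau,\qquad\sigma\sqrt{\ell\gamma\mu t/N_2}\le c\tau,
$$

*then $\|W_1-W\|_{hh}\le\tau/2$.*

*Proof.* Put $\theta=10^{-3}\tau$ and $\eta=10^{-6}\tau$. Choose $C_1$ large and $c\le1/6$ small enough that the bounds of Lemmas 5.7 and 5.8 are at most $\eta$.

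*Extraction.* We have $\|M-\Gamma W\|\le\eta$, so at most $r$ singular values of $M$ exceed $\theta$. Since $\Gamma W=(\Gamma U)U^\top W$ and $\Gamma U$ is well conditioned,

$$
\|W(I-\widehat V\widehat V^\top)\|\le4\theta,\qquad\sigma_{\min}(W\widehat V)\ge\theta/3. \tag{6}
$$

If $\widehat V$ is empty, then (2) gives $\|W\|_{hh}\le4\|W\|\le16\theta$, and we are done.

Otherwise, $\|M(I-VV^\top)\|\le\eta$ implies $\|(I-VV^\top)\widehat V\|\le\eta/\theta=10^{-3}$. So $VV^\top\widehat V$ satisfies (4) with the stronger bounds $10^{-3}$ and $2h$. The algorithm therefore finds a solution $Q$, and $\|Q\|_h\le3$.

*User side.* The matrix $Q$ is independent of the data used by $\pi^2$. By Lemma 5.7, $Y=WQ+E_1$ with $\|E_1\|_h\le\eta$. Write

$$
WQ=W\widehat V(\widehat V^\top Q)+W(I-\widehat V\widehat V^\top)(Q-\widehat V).
$$

By (4) and (6), $\sigma_{\min}(Y)\ge\theta/4$. Thus $\widehat U=YT$ with $\|T\|\le4/\theta$. From

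$$
\widehat U=UU^\top\widehat U+(I-UU^\top)E_1T
$$

we get $\|\widehat U\|_h\le2+12\eta/\theta\le3$.

*Item side.* The matrix $\widehat U$ is independent of the data used by $\pi^3$. The transposed form of Lemma 5.7 gives $Z=W^\top\widehat U+E_2$ with $\|E_2\|_h\le\eta$. Hence

$$
W-W_1=H-\widehat UE_2^\top,\qquad H=(I-\widehat U\widehat U^\top)W.
$$

*The remainder.* Put $K=(\widehat V^\top Q)^{-1}\widehat V^\top$. Then $\|K\|\le2$, $\|Q\|\le2$ and $\widehat V^\top(I-QK)=0$. By (6), $\|W(I-QK)\|\le20\theta$. The columns of this matrix lie in the span of $U$, so

$$
\|W-YK\|_h=\|W(I-QK)-E_1K\|_h\le40\theta+2\eta\le41\theta .
$$

Since $H=(I-\widehat U\widehat U^\top)(W-YK)$, it follows that $\|H\|_h\le164\theta$. Also $H=(HV)V^\top$. By (2),

$$
\|W-W_1\|_{hh}\le2\cdot164\theta+3\eta\le\tau/2. \qquad∎
$$

### 5.3 Proof of Theorem 5.1

*Splitting.* The weights $\pi^{\rm user}$ and $\pi^{\rm item}$ are deterministic, and their marginals are at most $1/\Lambda$. Fix one of them and a color. Apply Bernstein's inequality to the colors of the users and then to those of the items. The edges of that color have total weight

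$$
\frac1{9\ell^2}\pm O\Big(\frac{\ell}{\sqrt\Lambda}\Big)\ge\frac1{18\ell^2}.
$$

So restriction divides each of the three spread parameters by at most $18\ell^2$. Condition on such a coloring. The data of different colors are independent.

*Good levels.* Call $k\ge1$ *good* if $\rho(\alpha(s_k)+\beta(t_k))\le c\tau_k$, and call $0$ good. The sequences $s_k,t_k,\tau_k$ are nonincreasing, so the good levels form an interval $\{0,\dots,k^*\}$.

Let $k\ge1$ be good. Then $\alpha(s_k),\beta(t_k)\le1/2$. By the definitions of $s_k$, $t_k$ and $\Lambda$, the restricted weights satisfy the hypotheses of Lemma 5.9 for every $\tau\ge\tau_k$. The initial error is at most $\tau_0$ by (5), and each round uses new colors. Induction over the rounds gives

$$
\|\widehat R_k-R\|_{hh}\le\tau_k+\Delta\le2\tau_k .
$$

The bound $2\tau_k$ also holds for $k=0$.

*Selection.* It follows that the test in Step 3 is passed at every level up to $k^*$. Hence $\hat k\ge k^*$, and

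$$
\|\widehat R-R\|_{hh}\le2\tau_{k^*}+6\sum_{k>k^*}\tau_k\le8\tau_{k^*}.
$$

Let $\Phi$ be the sum of the two minima in the theorem. If $c\tau_k\ge\Phi$, then $s_k$ and $t_k$ are at least the respective minimizers, so $k$ is good. Therefore either $k^*=\ell$ or $\tau_{k^*}<2\Phi/c$. This proves the first bound. The second follows because $\widehat R-R$ has rank at most $2r$. ∎

### 5.4 The Lower Bound

We begin with the obstruction that is dual to a spread weight.

**Lemma 5.10.** *Suppose $\psi=\Psi_\lambda(G,\alpha)>0$. Let $s$ be the least index with $\rho\alpha(s)<\psi$, and put*

$$
N'=\max\{\lambda^2rs,\ 2\sigma^2s/\psi^2\}.
$$

*Then $s\ge r$. Moreover, there are sets $I_0$ of fewer than $\lambda s$ users and $J_0$ of fewer than $\lambda r$ items such that fewer than $N'$ edges avoid both.*

*Proof.* The index exists because $\alpha(n)=0$. Taking index $0$ in the definition of $\Psi_\lambda$ shows $\psi\le\rho$. So $\alpha(s)<1$, and hence $s\ge r$.

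The definition also forces $e_\lambda(G,s)\ge\psi$, which gives $N_G(\lambda s,\lambda r)<N'$. Consider flows from users to items, with capacity $N'/(\lambda s)$ at each user, $1$ on each edge, and $N'/(\lambda r)$ at each item. A flow of value $N'$, divided by $N'$, would be a $(\lambda s,\lambda r,N')$-spread weight. By the max-flow min-cut theorem, some cut has capacity below $N'$. Its users and items are the required sets. ∎

*Proof of Theorem 5.2.* By symmetry, it suffices to prove the bound with $\psi=\Psi_{1/4}(G,\alpha)$ in place of $\Psi_{1/4}(G)$. We may assume $\psi>0$. Take $s,N',I_0,J_0$ from Lemma 5.10, and let $\Omega_0$ be the set of edges avoiding $I_0$ and $J_0$.

*The prior.* Let $H\in\mathbb R^{s\times r}$ have independent $\mathcal N(0,\omega^2)$ entries, where

$$
\omega=\frac{c_0\,\psi}{\rho\sqrt{s\log(n+m)}}
$$

and $c_0$ is a small absolute constant. Define

$$
R_H(a,b)=\frac\rho2\big(x_r(a)+H^\top x_s(a)\big)^\top z_r(b).
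$$

The item factors are thus fixed and known.

Let $x^{(k)}(a)$ be $x_s(a)$ with its first $k$ coordinates set to zero. Gaussian tail bounds and a union bound show that, with probability at least $0.99$,

$$
\|H\|\le\frac\psi{8\rho},\qquad|H^\top x^{(k)}(a)|\le\frac{h\psi}{8\rho}\quad\text{for all }a\text{ and }0\le k<s .
$$

On this event the user factor $x_r+H^\top x_s$ has singular values in $[7/8,9/8]$. So $R_H$ has rank $r$ and scale at most $\rho$. After orthonormalization, $|u|\le\frac87(h/\sqrt2+h/8)\le h$.

For $r\le k<s$ we have $\alpha_{R_H}(k)\le\psi/(7\rho)\le\alpha(k)$. For $k\ge s$ we have $\alpha_{R_H}(k)=0$. Also $\beta_{R_H}(t)=0$ for $t\ge r$. Hence $R_H\in\mathcal C(\alpha,\beta)$.

*The posterior.* Given the types, consider the subspace

$$
\mathcal H=\{D\in\mathbb R^{s\times r}:\ D^\top x_s(a_i)=0\ \ (i\in I_0),\quad Dz_r(b_j)=0\ \ (j\in J_0)\}.
$$

Its dimension $d$ is at least $9rs/16$. Let $\Pi$ be the orthogonal projection onto it, and reveal $H-\Pi H$ to the estimator. Only the ratings in $\Omega_0$ then carry information about $\Pi H$. Their Gram operator on $\mathcal H$ is

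$$
\mathcal G=\sum_{(i,j)\in\Omega_0}X_{ij}\otimes X_{ij},\qquad X_{ij}=\Pi\big(x_s(a_i)z_r(b_j)^\top\big).
$$

There are two cases.

- If $N'=rs/16$, the kernel of $\mathcal G$ has dimension at least $rs/2$. The posterior variance on it is $\omega^2$.
- Otherwise $\sigma>0$ and $N'=2\sigma^2s/\psi^2$. For an edge in $\Omega_0$, the matrix $x_s(a_i)z_r(b_j)^\top$ is isotropic and independent of $\mathcal H$. So $\mathbb E[\operatorname{tr}\mathcal G\mid\mathcal H]\le N'd$. With probability at least $0.9$, at least $d/2$ eigenvalues of $\mathcal G$ are then at most $20N'$. In those directions the posterior precision is at most $\omega^{-2}+5\rho^2N'/\sigma^2\le2\omega^{-2}$.

In both cases, with probability at least $0.9$, the Gaussian posterior has variance at least $\omega^2/2$ in at least $rs/4$ orthogonal eigendirections.

By Anderson's inequality [19], among balls of a given radius, a Gaussian gives the most mass to the one centered at its mean. Also $\Pr(\chi^2_k\le\epsilon k)\le(e\epsilon)^{k/2}$ for $0<\epsilon<1$. Consequently every estimate $\widehat H$ has $\|\widehat H-H\|_F\gtrsim\omega\sqrt{rs}$ with probability at least $0.8$.

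The map $H\mapsto R_H$ is affine and multiplies distances by $\rho/2$ when its values are measured in RMSE. Projecting $\widehat R$ onto its image therefore shows that $\mathrm{RMSE}\gtrsim\rho\omega\sqrt{rs}$ with probability at least $0.8$. Since $R_H\in\mathcal C(\alpha,\beta)$ with probability at least $0.99$, some member of the class has this error with probability at least $3/4$. ∎

*Proof of Proposition 5.3.* Let $\psi=\Psi_\Lambda(G,\alpha)$, which we may assume is positive. Apply Lemma 5.10 with $\lambda=\Lambda$ and delete $J_0$. For this profile, $s\ge2$. We check every index $s'$ in the definition of $\Psi_{1/4}(G',\alpha)$.

- If $s'=n$, no weight has user marginals at most $4/n$, because $n>4|\Omega|$. So $e_{1/4}(G',s')=\infty$.
- If $s'\ge64\Lambda^2s$, a weight with user marginals at most $4/s'$ puts at most half its mass on $I_0$. Hence $N_{G'}(s'/4,r/4)\le2N'$. For either value of $N'$, this gives $e_{1/4}(G',s')\ge\psi$.
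- In the remaining case, $s'\le128\Lambda^2(s-1)$. So $\rho\alpha(s')\ge(128\Lambda^2)^{-\nu}\rho\alpha(s-1)\ge(128\Lambda^2)^{-\nu}\psi$.

The same argument on $G^\top$ deletes fewer than $\Lambda r$ users and handles the item term. Further deletions cannot decrease either term, so the two bounds hold together. ∎

## 6 Examples

In the first two examples, $r,\mu,\rho$ and $\sigma>0$ are fixed, and the similarity matrices are as in Theorem 5.2. The profiles are those of Proposition 5.3. We take $n,m>4|\Omega|$, both polynomial in $|\Omega|$, and $\delta=1/|\Omega|$. The symbol $\asymp$ hides constants and logarithmic factors.

### 6.1 Regular Patterns

Suppose $T$ ratings connect $p$ users of equal degree to $q$ items of equal degree, with $p,q\ge\Lambda r$. The uniform weight is optimal. So $N_G(p',q')=T$ if $p'\le p$ and $q'\le q$, and it is zero otherwise. Theorems 5.1 and 5.2 give

$$
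\text{minimax RMSE}\asymp\min(p,q)^{-\nu}+T^{-\nu/(2\nu+1)}.
$$

This covers a fully observed warm sub-matrix ($T=pq$), independent ratings ($p=q=T$), and every regular pattern between them, whether connected or not. Once $T$ exceeds $\min(p,q)^{2\nu+1}$, further ratings among the same users and items no longer improve the rate.

### 6.2 Power-Law Activity

Suppose user $i$ rates $\lfloor Ti^{-\zeta}\rfloor$ items, with $\zeta>1$, and every item is rated once. The number of ratings is of order $T$.

For $1\le p\le T^{1/\zeta}/2$ we have $N_G(p,\lambda r)\asymp Tp^{1-\zeta}$ at both slacks. For the lower bound, use equally many ratings from each of the first $\lceil p\rceil$ users. For the upper bound, note that the first $\lfloor p/2\rfloor$ users carry at most half the weight.

The user term therefore balances $s^{-\nu}$ against $\sqrt{s^\zeta/T}$. The item term is of the smaller order $T^{-\nu/(2\nu+1)}$. Hence

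$$
\text{minimax RMSE}\asymp T^{-\nu/(2\nu+\zeta)}.
$$

Uneven activity changes the exponent of convergence, for every estimator.

### 6.3 Exact Similarity Information

Suppose the factors lie in the span of the first $s$ and $t$ eigenvectors. Put $N_1=N_G(\Lambda s,\Lambda r)$ and $N_2=N_G(\Lambda r,\Lambda t)$. If $N_1\ge\Lambda^2rs$ and $N_2\ge\Lambda^2rt$, Theorem 5.1 gives

$$
\mathrm{RMSE}^2\le C\Big(\ell\Lambda\,\sigma^2\Big(\frac{rs}{N_1}+\frac{rt}{N_2}\Big)+r\rho^24^{-\ell}\Big).
$$

This holds for every rank and condition number, and the algorithm is not told $s$ or $t$. Each side's number of parameters is divided by its own effective sample size.

## 7 Conclusions

On every rating pattern, the optimal cold-start error is, up to polylogarithmic slack, the sum of two one-sided errors. Each balances the quality of one similarity matrix against an effective sample size computed from the pattern. A decoupled polynomial-time algorithm attains this sum without knowing how good the similarity information is.

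The result has two main limitations. The logarithmic factors are not optimized, and for patterns dominated by $\widetilde O(r)$ users or items the bounds match only in the sense of Proposition 5.3. We also assume, as [1] does, that warm users and items are representative of the population. Patterns that depend on the users' tastes remain open.
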